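\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\EMD}{\operatorname{EMD}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{The generating function of the Earth Mover's Distance \\ on an arbitrary finite metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Earth Mover's Distance (EMD) between histograms with $s$ data points, for an arbitrary cost matrix. Viewed as a linear functional on polynomials, the EMD is invariant under an action of $\mathfrak{sl}_2$. Consequently its generating function obeys the Euler and Pfaff transformations of the hypergeometric series. This gives the expected value of the EMD, for every $s$, in terms of optimal matchings between subsets. Bourn and Willenbring conjectured that the numerator of the generating function is palindromic and unimodal when the bins are equally spaced on a line. We prove that it is $\gamma$-positive and ultra log-concave for every finite metric space. Its roots are real for every tree metric. For graphs that become forests when one vertex is deleted, the roots are dense in the complex plane.
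\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $C$ be a real matrix with $p$ rows and $q$ columns, which we call the \emph{cost matrix}. Write $[n]=\{1,\dots,n\}$ and $\bbN=\{0,1,2,\dots\}$, and write $|\mu|$ for the sum of the coordinates of a non-negative vector $\mu$. For non-negative $\mu\in\bbR^p$ and $\nu\in\bbR^q$ with $|\mu|=|\nu|$, let $\mcJ_{\mu\nu}$ be the polytope of non-negative matrices with row sums $\mu$ and column sums $\nu$. The \emph{Earth Mover's Distance} for the cost $C$ is
\[
\EMD_C(\mu,\nu)=\min_{J\in\mcJ_{\mu\nu}}\ \sum_{i,j}C_{ij}J_{ij}.
\]
A histogram of $s$ data points in $n$ bins is an element of $\mcC(s,n)=\{\mu\in\bbN^n:|\mu|=s\}$.

Bourn and Willenbring \cite{BW} asked for the expected value of the EMD between two uniformly random histograms, as a baseline for cluster analysis. For $C_{ij}=|i-j|$ they showed that the sums of the EMD over $\mcC(s,p)\times\mcC(s,q)$ have a rational generating function, and they gave a recursion for its numerator. Their argument uses the fact that, on a line, an optimal plan can be supported on a chain. They left other cost matrices aside.

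We determine the numerator for every cost matrix. If $A\subseteq[p]$ and $B\subseteq[q]$ have the same size, let $\EMD_C(A,B)$ be the EMD between their indicator vectors. This is the least cost of a perfect matching from $A$ to $B$. Define
\begin{equation}\label{eq:N}
N_C(t)=\sum_{k\ge 0}N_k\,t^k,\qquad N_k=\sum_{|A|=|B|=k}\EMD_C(A,B).
\end{equation}

\begin{thm}\label{thm:main}
For every real $p$ by $q$ matrix $C$,
\[
\sum_{s=0}^\infty\Bigg(\sum_{(\mu,\nu)\in\mcC(s,p)\times\mcC(s,q)}\EMD_C(\mu,\nu)\Bigg)t^s=\frac{N_C(t)}{(1-t)^{p+q}}.
\]
Hence the expected value of $\EMD_C$ on $\mcC(s,p)\times\mcC(s,q)$ is
\[
\binom{s+p-1}{s}^{-1}\binom{s+q-1}{s}^{-1}\ \sum_{k=1}^{\min(p,q,s)}\binom{s-k+p+q-1}{p+q-1}N_k .
\]
\end{thm}

When $C$ is the distance matrix of a finite metric space $X$, we write $\EMD_X$ and $N_X$. For $X=[n]\subset\bbR$, Conjecture 1 of \cite{BW} says that the numerator is palindromic and unimodal. Bourn and Erickson \cite{BE} proved this, using the Wiener indices of minuscule lattices found in \cite{DFNW}. The conjecture turns out to need only the axioms of a metric.

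\begin{thm}\label{thm:coeff}
Let $X$ be a metric space with $n\ge2$ points. Let $\gamma_k$ be the sum of $\EMD_X(A,B)$ over ordered pairs of disjoint $k$-element subsets of $X$. Then
\[
N_X(t)=\sum_{k=1}^{\lfloor n/2\rfloor}\gamma_k\,t^k(1+t)^{n-2k}.
\]
In particular $N_k=N_{n-k}$, and the coefficients are unimodal. Moreover they are ultra log-concave, that is, the sequence $N_k/\binom nk$ is log-concave.
\end{thm}

For the line, this gives the combinatorial interpretation of the $\gamma$-coefficients requested by Ding and Zeng \cite{DZ}. Those authors proved a further conjecture from \cite{BE}, that the numerator for $[n]$ has only real roots. Ultra log-concavity says that every $N_X$ satisfies Newton's inequalities, so one might expect real roots in general. The next theorem shows that real-rootedness extends to all trees, and that one additional vertex can destroy it completely.

\begin{thm}\label{thm:roots}\
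\begin{enumerate}
\item[(a)] Let $X$ consist of $n\ge2$ vertices of a finite tree with positive edge lengths, and put $\tau_m=-\tan^2\frac{m\pi}{2n}$. Then the roots of $N_X$ are real and simple. One root is $0$, and there is one in each interval $(\tau_{m+1},\tau_m)$ with $1\le m\le n-2$.
\item[(b)] Let $X$ range over the graphs obtained from a finite forest by adding a vertex adjacent to all the others, with the shortest path metric. Then the roots of the polynomials $N_X$ are dense in $\bbC$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:main} comes from a symmetry that the EMD has for every cost matrix (Proposition \ref{prop:sl2}). The symmetry also applies to non-uniform sampling, and Theorem \ref{thm:euler} gives the corresponding identities for all Dirichlet priors. The proofs of the four theorems are collected in Section \ref{sec:proofs}.

The closest earlier result is \cite[Theorem 3.1]{BE}. It is the case $C_{ij}=|i-j|$ of Theorem \ref{thm:main}, stated in terms of Young diagrams and proved from the recursion in \cite{BW}. Erickson and Kretschmann \cite{EK} computed the expected value for Monge cost matrices, for which the optimal plans are still chains. Frohmader and Volkmer \cite{FV} found a closed form on the line in the limit $s\to\infty$.

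For general costs, the earlier results we know of concern this limit. The leading term of Theorem \ref{thm:main} as $s\to\infty$ involves only $N_C(1)$. It amounts to the description of the secondary polytope of a product of two simplices by Gelfand, Kapranov and Zelevinsky \cite{GKZ}, and we do not claim it as new. Recently Xu \cite[Theorem 2]{Xu} proved an exact identity between random matching and transport to uniformly random weights. Section \ref{sec:relation} explains how these two results appear as leading terms of identities that hold for each $s$.

\section{Non-technical preliminaries}\label{sec:nontech}

Suppose we wish to compare the grades in two classes, one of which has one student more than the other. We can make the sizes agree in two ways. We may drop a random student from the larger class, or we may count a random student of the smaller class twice.

For example, take three grades, one unit apart, and the histograms $\mu=(2,0,1)$ and $\nu=(1,1,0)$. Dropping a student from $\mu$ leaves $(1,0,1)$ or $(2,0,0)$. Each is at distance $1$ from $\nu$, so the cost per student is $\frac12$. Repeating a student of $\nu$ gives $(2,1,0)$ or $(1,2,0)$, at distances $1$ and $2$ from $\mu$. Now the cost per student is $\frac13$ or $\frac23$, and the average is again $\frac12$.

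The two averages agree for all histograms and all costs. This is the only property of the EMD that enters the proof of Theorem \ref{thm:main}.

To see the theorems in use, compare five bins on a line with five bins on a cycle, where neighbors are one unit apart. The number $\gamma_1$ is the sum of the entries of the distance matrix, and $\gamma_2$ is a sum of thirty matchings of two points with two points. Nothing else has to be computed.
\[
\begin{array}{c|cccc}
 & \gamma_1 & \gamma_2 & N_X(t) & \text{mean for } s=30\\ \hline
\text{line} & 40 & 96 & 40t+216t^2+216t^3+40t^4 & 26.2938\\
\text{cycle} & 30 & 70 & 30t+160t^2+160t^3+30t^4 & 19.5171
\end{array}
\]
The first row agrees with the polynomial and the mean reported in \cite{BW}. Each entry of the last column is an average over more than two billion pairs of histograms.

\section{Technical preliminaries}\label{sec:tech}

\subsection{Facts from linear programming}

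We use three standard facts. First, the support of a vertex of $\mcJ_{\mu\nu}$ is a forest in the complete bipartite graph on the rows and columns. Second, if $J$ is optimal, then there are $\varphi\in\bbR^p$ and $\psi\in\bbR^q$ such that $\varphi_i+\psi_j\le C_{ij}$ for all $i,j$, with equality on the support of $J$. Third, on a metric space,
\begin{equation}\label{eq:KR}
\EMD_X(\mu,\nu)=\max\{\langle f,\mu-\nu\rangle : f\colon X\to\bbR \text{ is $1$-Lipschitz}\}.
\end{equation}
Thus $\EMD_X(\mu,\nu)$ is a convex, positively homogeneous function of $\mu-\nu$.

\subsection{Deletion and repetition}

We now prove the assertion of Section \ref{sec:nontech}. The perturbation in the proof is the usual device for removing degeneracy from a transportation problem. Compare also the unit simplices contained in fine mixed cells in \cite[Section 14]{P}. Standard basis vectors are denoted by $e_i$.

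\begin{prop}\label{prop:local}
Let $\mu\in\mcC(s+1,p)$ and $\nu\in\mcC(s,q)$. Then
\[
\sum_{i:\,\mu_i>0}\mu_i\,\EMD_C(\mu-e_i,\nu)=\sum_{j}\nu_j\,\EMD_C(\mu,\nu+e_j).
\]
\end{prop}

\begin{proof}
Rows with $\mu_i=0$ play no role, so we assume that there are none. Let $\varepsilon=1/(p+q)$, and put $\mu'_i=\mu_i-\varepsilon$ and $\nu'_j=\nu_j+\varepsilon$. These are positive vectors with equal sums. Choose an optimal vertex $J'$ of $\mcJ_{\mu'\nu'}$, and let $T$ be its support. If a component of the forest $T$ has row set $A$ and column set $B$, then $\mu'(A)=\nu'(B)$. Hence $(|A|+|B|)\varepsilon$ is an integer, and so $|A|+|B|=p+q$. Thus $T$ is a spanning tree.

For real vectors $\tilde\mu,\tilde\nu$ with equal sums there is a unique real matrix $J_T(\tilde\mu,\tilde\nu)$ that vanishes off $T$ and has these row and column sums. Its entry at an edge $(i,j)$ of $T$ is $\tilde\mu(A)-\tilde\nu(B)$, where $A$ and $B$ are the rows and columns in the component of row $i$ after that edge is removed. Since $J'=J_T(\mu',\nu')$ is positive on $T$, we have
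\[
\mu(A)-\nu(B)>\mu'(A)-\nu'(B)>0 .
\]
The left side is an integer, so it is at least $1$. Therefore $J_T$ is non-negative at each of the $p+q$ pairs $(\mu-e_i,\nu)$ and $(\mu,\nu+e_j)$.

Take $\varphi$ and $\psi$ with $\varphi_i+\psi_j\le C_{ij}$ and equality on $T$. Every matrix in $\mcJ_{\tilde\mu\tilde\nu}$ costs at least $\langle\varphi,\tilde\mu\rangle+\langle\psi,\tilde\nu\rangle$, and $J_T(\tilde\mu,\tilde\nu)$ costs exactly this much. So $\EMD_C$ agrees with this linear function at all $p+q$ pairs. Substituting, we find that both sides of the proposition equal $s\langle\varphi,\mu\rangle+(s+1)\langle\psi,\nu\rangle$.
\end{proof}

\section{Generating functions}\label{sec:gf}

\subsection{An action of $\mathfrak{sl}_2$}

On the polynomial ring $\bbR[x,y]$ in the variables $x_1,\dots,x_p$ and $y_1,\dots,y_q$, define a linear functional by
\[
\Lambda_C(x^\mu y^\nu)=
\begin{cases}
\EMD_C(\mu,\nu)&\text{if }|\mu|=|\nu|,\\
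0&\text{otherwise.}
\end{cases}
\]
Consider the derivations
\[
D_+=\sum_i\frac{\partial}{\partial x_i}-\sum_j y_j^2\frac{\partial}{\partial y_j},
\qquad
D_-=\sum_j\frac{\partial}{\partial y_j}-\sum_i x_i^2\frac{\partial}{\partial x_i}.
\]
Their commutator multiplies $x^\mu y^\nu$ by $2(|\nu|-|\mu|)$, and the three operators span a copy of $\mathfrak{sl}_2$. This is the infinitesimal action of M\"obius transformations, applied simultaneously to the points $x_i$ and $1/y_j$ of the projective line.

\begin{prop}\label{prop:sl2}
For every cost matrix $C$ we have $\Lambda_C\circ D_+=\Lambda_C\circ D_-=0$.
\end{prop}

\begin{proof}
We have
\[
D_+(x^\mu y^\nu)=\sum_i\mu_i\,x^{\mu-e_i}y^\nu-\sum_j\nu_j\,x^\mu y^{\nu+e_j}.
\]
If $|\mu|\ne|\nu|+1$, then $\Lambda_C$ vanishes on each term. Otherwise it vanishes on the sum, by Proposition \ref{prop:local}. Transposing $C$ gives the statement for $D_-$.
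\end{proof}

Extend $\Lambda_C$ and $D_\pm$ coefficientwise to the formal power series ring $\bbR[x,y][[u,v]]$. Since $D_-$ is a derivation, $\exp(uD_-)$ is a continuous ring automorphism. It fixes $u$ and $v$, and it sends $x_i$ to $x_i/(1+ux_i)$ and $y_j$ to $y_j+u$. By Proposition \ref{prop:sl2}, every $f$ in this ring satisfies
\begin{equation}\label{eq:inv}
\Lambda_C\big(f(x_i;\,y_j)\big)=\Lambda_C\Big(f\Big(\frac{x_i}{1+ux_i};\ y_j+u\Big)\Big).
\end{equation}

\subsection{The Euler and Pfaff transformations}

Write $(c)_m=c(c+1)\cdots(c+m-1)$. For $\alpha\in\bbR^p$ and $\beta\in\bbR^q$, put $a=\sum_i\alpha_i$ and $b=\sum_j\beta_j$, and define
\[
\mcF_C(\alpha,\beta;t)=\sum_{s=0}^\infty t^s\sum_{(\mu,\nu)\in\mcC(s,p)\times\mcC(s,q)}\EMD_C(\mu,\nu)\prod_i\frac{(\alpha_i)_{\mu_i}}{\mu_i!}\prod_j\frac{(\beta_j)_{\nu_j}}{\nu_j!}.
\]
For positive parameters this series has a statistical meaning. Draw two probability vectors independently from the Dirichlet distributions with parameters $\alpha$ and $\beta$, and sample $s$ data points from each. The coefficient of $t^s$ is $(a)_s(b)_s/s!^2$ times the expected EMD between the resulting histograms. Negative integer parameters correspond in the same way to sampling without replacement, and then the series terminates.

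\begin{thm}\label{thm:euler}
For all real $C$, $\alpha$ and $\beta$, the following identities of formal power series hold:
\[
\mcF_C(\alpha,\beta;t)=(1-t)^{-b}\,\mcF_C\Big(-\alpha,\beta;\frac{t}{t-1}\Big)=(1-t)^{-a-b}\,\mcF_C(-\alpha,-\beta;t).
\]
\end{thm}

For the $1$ by $1$ matrix $C=(1)$ the series is $ab\,t\,{}_2F_1(a+1,b+1;2;t)$, and the two identities are the classical transformations of Pfaff and Euler.

\subsection{The numerator of a tree}

Let $X$ be a set of $n$ vertices of a tree with edge lengths $\ell_e$. For each edge $e$, let $S_e$ be the part of $X$ on one side of $e$. It is well known (see for example \cite{MV}) that $\EMD_X(\mu,\nu)=\sum_e\ell_e|\mu(S_e)-\nu(S_e)|$. Thus
\begin{equation}\label{eq:tree}
N_X(t)=\sum_{e:\ 0<|S_e|<n}\ell_e\,K_{|S_e|,\,n-|S_e|}(t),
\end{equation}
where, for positive integers $a$ and $b$,
\[
K_{a,b}(t)=\sum_{\substack{A,B\subseteq[a+b]\\ |A|=|B|}}\Big|\,|A\cap[a]|-|B\cap[a]|\,\Big|\ t^{|A|}.
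\]
Let $W_a(t)=\sum_k\binom ak^2t^k$. This is the numerator of the Hilbert series of the Segre embedding of $\mathbb P^a\times\mathbb P^a$.

\begin{prop}\label{prop:cut}
For positive integers $a$ and $b$,
\[
K_{a,b}=\frac{ab}{a+b}\Big(W_aW_b-(1-t)^2\,W_{a-1}W_{b-1}\Big).
\]
\end{prop}

\begin{proof}
Put $t=\xi^2$ and $G=(1+\xi z)(1+\xi/z)$. Let $w_a(k)$ be the coefficient of $z^k$ in $G^a$. It is the sum of $\xi^{|A|+|B|}$ over $A,B\subseteq[a]$ with $|A|-|B|=k$. Hence $w_a(-k)=w_a(k)$, $w_a(0)=W_a$, and
\[
K_{a,b}=2\sum_{k\ge1}k\,w_a(k)\,w_b(k).
\]
Write $u_k=w_{a-1}(k)$ and $v_k=w_{b-1}(k)$. Expanding $G\cdot G^{a-1}$ and $z\frac{d}{dz}G^a$ gives
\[
w_a(k)=(1+t)u_k+\xi(u_{k-1}+u_{k+1}),\qquad k\,w_a(k)=a\xi\,(u_{k-1}-u_{k+1}),
\]
and similarly for $b$. Therefore
\begin{align*}
\Big(\frac1a+\frac1b\Big)K_{a,b}
&=2\xi\sum_{k\ge1}\big[(u_{k-1}-u_{k+1})\,w_b(k)+(v_{k-1}-v_{k+1})\,w_a(k)\big]\\
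&=2\xi(1+t)\sum_{k\ge1}\big[u_{k-1}v_k+u_kv_{k-1}-u_kv_{k+1}-u_{k+1}v_k\big]\\
&\qquad+4t\sum_{k\ge1}\big[u_{k-1}v_{k-1}-u_{k+1}v_{k+1}\big]\\
&=2\xi(1+t)(u_0v_1+u_1v_0)+4t\,(u_0v_0+u_1v_1).
\end{align*}
Since $W_a=(1+t)u_0+2\xi u_1$ and $W_b=(1+t)v_0+2\xi v_1$, the last line equals $W_aW_b-(1-t)^2u_0v_0$.
\end{proof}

\section{Proofs of the theorems}\label{sec:proofs}

We begin with Theorem \ref{thm:euler}, since Theorem \ref{thm:main} is a special case of it.

\subsection{Proof of Theorem \ref{thm:euler}}

\begin{proof}
If $u',v'\in\bbR[[u,v]]$ have no constant term, the binomial series gives
\begin{equation}\label{eq:kernel}
\Lambda_C\Big(\prod_i(1-u'x_i)^{-\alpha_i}\prod_j(1-v'y_j)^{-\beta_j}\Big)=\mcF_C(\alpha,\beta;u'v').
\end{equation}
Take $u'=u$ and $v'=v$, and put $t=uv$. The substitution in \eqref{eq:inv} acts on the factors by
\[
1-ux_i\ \longmapsto\ (1+ux_i)^{-1},\qquad 1-vy_j\ \longmapsto\ (1-t)\Big(1-\frac{v}{1-t}\,y_j\Big).
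\]
So \eqref{eq:inv} yields
\[
\mcF_C(\alpha,\beta;t)=(1-t)^{-b}\,\Lambda_C\Big(\prod_i(1+ux_i)^{\alpha_i}\prod_j\Big(1-\frac{v}{1-t}\,y_j\Big)^{-\beta_j}\Big).
\]
Applying \eqref{eq:kernel} with $u'=-u$ and $v'=v/(1-t)$ gives the first identity.

Let $\tau=t/(t-1)$, so that $1-\tau=(1-t)^{-1}$ and $\tau/(\tau-1)=t$. The first identity, applied to the transpose of $C$, gives
\[
\mcF_C(-\alpha,\beta;\tau)=(1-\tau)^{a}\,\mcF_C(-\alpha,-\beta;t)=(1-t)^{-a}\,\mcF_C(-\alpha,-\beta;t).
\]
This proves the second identity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Set every $\alpha_i$ and every $\beta_j$ equal to $1$. Since $(1)_m/m!=1$, the series $\mcF_C(\alpha,\beta;t)$ is the left side of the theorem. On the other hand, $(-1)_m/m!$ equals $1$ for $m=0$, equals $-1$ for $m=1$, and vanishes for $m\ge2$. So only indicator vectors contribute to $\mcF_C(-\alpha,-\beta;t)$. A pair of $k$-element subsets has sign $(-1)^{2k}=1$, and hence this series is $N_C(t)$. Now apply Theorem \ref{thm:euler}. For the expected value, divide the coefficient of $t^s$ by the number of pairs of histograms.
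\end{proof}

\subsection{Proof of Theorem \ref{thm:coeff}}

\begin{proof}
By \eqref{eq:KR} we have $\EMD_X(A,B)=\EMD_X(A\setminus B,B\setminus A)$. Fix the disjoint sets $A\setminus B$ and $B\setminus A$, of size $k$. Then $A\cap B$ is an arbitrary subset of the other $n-2k$ points, and the sum of $t^{|A|}$ over these subsets is $t^k(1+t)^{n-2k}$. This proves the expansion. Each $\gamma_k$ is positive, and the coefficients of $t^k(1+t)^{n-2k}$ are unimodal and symmetric about $n/2$. So the same is true of $N_X$.

Let $m_k=N_k/\binom nk^2$, the mean distance between two independent uniform $k$-element subsets. Fix $1\le k\le n-1$. Choose independent uniform subsets $A$ and $B$ of size $k+1$. Form $A'$ and $B'$ by deleting a uniform element from each, independently. Then $A'$ and $B'$ are independent uniform $k$-element subsets, and
\[
\bbE\big[\one_{A'}-\one_{B'}\mid A,B\big]=\frac{k}{k+1}\,(\one_A-\one_B).
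\]
By \eqref{eq:KR} and Jensen's inequality, $m_k\ge\frac{k}{k+1}m_{k+1}$. Replacing $k$ by $n-k$ and using $m_j=m_{n-j}$ gives $m_k\ge\frac{n-k}{n-k+1}m_{k-1}$. Multiply the two inequalities, and note that
\[
\frac{k(n-k)}{(k+1)(n-k+1)}=\binom n{k-1}\binom n{k+1}\Big/\binom nk^2 .
\]
The result says that $\binom nk m_k=N_k/\binom nk$ is log-concave.
\end{proof}

\subsection{Proof of Theorem \ref{thm:roots}(a)}

\begin{proof}
The polynomial $N_X$ has degree $n-1$ and vanishes at $0$. It is therefore enough to show that $(-1)^mN_X(\tau_m)>0$ for $1\le m\le n-1$. By \eqref{eq:tree}, it is enough to show this for each $K_{a,b}$ with $a,b\ge1$ and $a+b=n$.

Put $t=-\tan^2(\theta/2)$ with $0\le\theta<\pi$, so that $(1+t)/(1-t)=\cos\theta$. Let $g_r=4^{-r}\binom{2r}{r}$. We use two classical formulas for the Legendre polynomials (see \cite[Chapter IV]{Sz}):
\[
W_a(t)=(1-t)^aP_a(\cos\theta),\qquad P_a(\cos\theta)=\sum_{r+r'=a}g_r\,g_{r'}\,e^{\ii(r-r')\theta}.
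\]
By the first formula and Proposition \ref{prop:cut}, $K_{a,b}(t)$ is a positive multiple of
\[
R(\theta)=P_a(\cos\theta)P_b(\cos\theta)-P_{a-1}(\cos\theta)P_{b-1}(\cos\theta).
\]
By the second formula,
\[
P_a(\cos\theta)P_b(\cos\theta)=\sum_{j+k=n}c(a,b;j,k)\cos\big((j-k)\theta\big).
\]
Here $c(a,b;j,k)$ is the sum of $g_{J_{11}}g_{J_{12}}g_{J_{21}}g_{J_{22}}$ over the $2$ by $2$ matrices $J$ with entries in $\bbN$, row sums $(a,b)$ and column sums $(j,k)$. For $1\le j\le n-1$ and $k=n-j$, put
\[
\delta_j=c(a-1,b-1;j-1,k-1)-c(a,b;j,k).
\]
Then $R(\theta)=2g_ag_b\cos n\theta-\sum_j\delta_j\cos((n-2j)\theta)$. Since $R(0)=0$, we have $2g_ag_b=\sum_j\delta_j$, and so
\begin{equation}\label{eq:R}
R(\theta)=\sum_{j=1}^{n-1}\delta_j\big(\cos n\theta-\cos((n-2j)\theta)\big).
\end{equation}

We claim that $\delta_j>0$. Prescribing the row and column sums of $J$ is the same as prescribing its total $n$ and the differences $J_{11}-J_{22}=a-k$ and $J_{12}-J_{21}=a-j$. Put $d=|a-k|$ and $d'=|a-j|$, and let
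\[
M=\tfrac12(n-d-d')=\min(a,b,j,k)\ge1 .
\]
Index $J$ by its smaller diagonal entry $r$ and its smaller off-diagonal entry $r'$. This gives
\[
c(a,b;j,k)=\sum_{r+r'=M}g_r\,g_{r'}\,g_{r+d}\,g_{r'+d'} .
\]
Let $U,V,Z$ be independent random variables with the Beta$(\frac12,\frac12)$ distribution. Then $\bbE\,U^r=g_r$ and $\binom{r+r'}{r}\bbE\,Z^r(1-Z)^{r'}=g_rg_{r'}$. By the binomial theorem,
\[
c(a,b;j,k)=\bbE\Big[U^dV^{d'}\big(ZU+(1-Z)V\big)^M\Big].
\]
This formula is also valid when $M=0$. Lowering $a,b,j,k$ by one leaves $d$ and $d'$ unchanged and lowers $M$ by one. Since $0<ZU+(1-Z)V<1$ almost surely, the claim follows.

Finally, $t=\tau_m$ corresponds to $\theta=m\pi/n$, where \eqref{eq:R} becomes
\[
(-1)^mR(\theta)=2\sum_{j=1}^{n-1}\delta_j\sin^2(j\theta).
\]
All terms are non-negative, and the term with $j=1$ is positive.
\end{proof}

\subsection{Proof of Theorem \ref{thm:roots}(b)}

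The plan is to find an explicit family of limit functions, locate their zeros, and apply Hurwitz's theorem. Sokal's proof that chromatic roots are dense \cite{So} has a similar outline.

\begin{proof}
\emph{The graphs.} Fix positive integers $j$, $L$ and $h$ with $h\ge1+L+Lj$. Take a rooted tree in which the root has $L$ children and each child is joined to $j$ leaves of its own. Add isolated vertices to obtain a forest $S$ with $h$ vertices. Let $X_m$ consist of $m$ disjoint copies of $S$ and one more vertex, the apex, adjacent to all the others. It has $n=mh+1$ vertices, and its non-zero distances are $1$ and $2$.

Given subsets $A$ and $B$, color $A\setminus B$ red and $B\setminus A$ blue. A \emph{red-blue matching} is a set of disjoint edges, each joining a red vertex to a blue one. If $|A|=|B|$, then $\EMD_{X_m}(A,B)$ is the number of colored vertices minus the largest size of a red-blue matching. If the apex is colored, then the opposite color is in the majority on the forest. In that case the apex adds exactly one to the largest size of a matching, and it also adds one to the number of colored vertices. So it contributes nothing, and
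\[
\EMD_{X_m}(A,B)=\sum_{\text{copies of }S}\phi(A\cap S,B\cap S),
\]
where $\phi$ is the number of colored vertices of $S$ minus the largest size of a red-blue matching in $S$.

\smallskip
\emph{The limit as $m\to\infty$.} Write $t=\xi^2$ with $\operatorname{Re}\xi>0$, and put $\rho=\xi/(1+\xi)^2$. Then $1-4\rho=(1-\xi)^2/(1+\xi)^2$, so $|1-4\rho|<1$. Define
\[
\Phi(\xi,z)=\sum_{A,B\subseteq S}\phi(A,B)\,\xi^{|A|+|B|}z^{|A|-|B|}.
\]
For real $\xi>0$, the quotient $\Phi(\xi,1)/(1+\xi)^{2h}$ is the mean of $\phi$ when each vertex is independently red with probability $\rho$ and blue with probability $\rho$.

A largest red-blue matching in $S$ is obtained by first matching every child that can be matched to a leaf, and then matching the root if possible. A given child is matched in the first step with probability $2\rho(1-(1-\rho)^j)$. The root is matched with probability $2\rho(1-\lambda(\rho)^L)$, where
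\[
\lambda(\rho)=1-\rho(1-\rho)^j .
\]
The mean number of colored vertices is $2\rho h$. Hence
\begin{equation}\label{eq:Q}
\Phi(\xi,1)=(1+\xi)^{2h}\,2\rho\,Q(\rho),\qquad Q(\rho)=h-1-L+L(1-\rho)^j+\lambda(\rho)^L .
\end{equation}
By analytic continuation this holds whenever $\operatorname{Re}\xi>0$. Note that $Q(0)=h$, so $Q$ is not the zero polynomial.

We have $(1+\xi e^{\ii\theta})(1+\xi e^{-\ii\theta})=(1+\xi)^2(1-4\rho\sin^2\frac\theta2)$. Imposing the condition $|A|=|B|$ by integration over $\theta$ gives
\[
N_{X_m}(\xi^2)=\frac{m(1+\xi)^{2(n-h)}}{2\pi}\int_{-\pi}^{\pi}\Phi(\xi,e^{\ii\theta})\Big(1-4\rho\sin^2\frac\theta2\Big)^{n-h}d\theta .
\]
For $\xi$ in a compact subset of the right half-plane there is a $\kappa>0$ with
\[
\Big|1-4\rho\sin^2\frac\theta2\Big|\le\cos^2\frac\theta2+|1-4\rho|\sin^2\frac\theta2\le e^{-\kappa\theta^2}\qquad(|\theta|\le\pi).
\]
Substitute $\theta=w/\sqrt n$. By dominated convergence, as $m\to\infty$,
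\[
\frac{\sqrt n\;N_{X_m}(\xi^2)}{m(1+\xi)^{2(n-h)}}\ \longrightarrow\ \frac{\Phi(\xi,1)}{2\pi}\int_{\bbR}e^{-\rho w^2}dw=\frac{\Phi(\xi,1)}{2\sqrt{\pi\rho}},
\]
locally uniformly in the right half-plane. By \eqref{eq:Q} and Hurwitz's theorem, if $Q(\rho(\xi))=0$, then $\xi^2$ is a limit of roots of the $N_{X_m}$.

\smallskip
\emph{Placing a zero of $Q$.} Fix a non-real $t_0$ with $|t_0|\ne1$. Such points are dense in $\bbC$. Let $\xi_0$ and $\rho_0$ correspond to $t_0$. Since $1/\rho_0=2+\xi_0+1/\xi_0$, the number $\rho_0$ is not real. The map $\xi\mapsto\rho$ is open, so it remains to choose $j$, $L$ and $h$ for which $Q$ has a zero as close to $\rho_0$ as we wish.

The argument of $1-\rho_0$ is non-zero and has absolute value less than $\pi/2$. Hence there is a $j\ge1$ with $\operatorname{Re}\big(\rho_0(1-\rho_0)^j\big)<0$. For this $j$ we have $|\lambda(\rho_0)|>1$. Fix a branch of $\log\lambda$ on a small disc about $\rho_0$. Put $h=\lceil|\lambda(\rho_0)|^L\rceil$, which exceeds $1+L+Lj$ when $L$ is large. Let $\omega_L$ be an odd multiple of $\pi$ nearest to $L\operatorname{Im}\log\lambda(\rho_0)$. On the disc, the functions
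\[
f_L(\rho)=\log\lambda(\rho)-\frac1L\Big(\ii\,\omega_L+\operatorname{Log}\big(h-1-L+L(1-\rho)^j\big)\Big)
\]
are holomorphic for large $L$, and they converge uniformly to $\log\lambda(\rho)-\log\lambda(\rho_0)$. The limit is not constant and vanishes at $\rho_0$. By Hurwitz's theorem, $f_L$ has a zero that tends to $\rho_0$ as $L\to\infty$. At this zero $\lambda(\rho)^L=-(h-1-L+L(1-\rho)^j)$, that is, $Q(\rho)=0$.
\end{proof}

\section{Relation to polytopes and random matching}\label{sec:relation}

\subsection{The Segre embedding}

Since Theorem \ref{thm:main} holds for every $C$, it can be restated without mentioning costs. Write $\mcJ_{AB}$ for the transportation polytope of a pair of indicator vectors. It is a copy of the Birkhoff polytope of doubly stochastic matrices.

\begin{prop}\label{prop:mink}
For every $s\ge1$ there is an equality of Minkowski sums
\[
\sum_{(\mu,\nu)\in\mcC(s,p)\times\mcC(s,q)}\mcJ_{\mu\nu}\ =\sum_{k=1}^{\min(p,q,s)}\binom{s-k+p+q-1}{p+q-1}\sum_{|A|=|B|=k}\mcJ_{AB}.
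\]
\end{prop}

\begin{proof}
The minimum of a linear function on a Minkowski sum is the sum of its minima on the summands. By Theorem \ref{thm:main}, every linear function has the same minimum on the two polytopes, so they are equal.
\end{proof}

For a generic $C$, the optimal integer plans are the exponents of the standard monomials of the ideal of $2$ by $2$ minors, with respect to the weight $C$. The left side is therefore the degree $s$ state polytope of the Segre embedding, up to a sign and a translation that depend on conventions (see \cite{St}). After division by $\binom{s+p+q-1}{p+q-1}$, the right side tends to the Newton polytope of the product of all minors of a $p$ by $q$ matrix. By \cite[Chapter 10]{GKZ}, this is the secondary polytope of the product of two simplices. The corresponding limit of Theorem \ref{thm:main} says that the expected EMD between two uniformly random probability vectors is
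\[
\frac{(p-1)!\,(q-1)!}{(p+q-1)!}\,N_C(1).
\]

\subsection{The mean distance from a given histogram}

In applications one histogram is often observed, and only the other is random. The same symmetry handles this case.

\begin{prop}\label{prop:fixed}
For every cost matrix $C$ and every $\nu\in\mcC(s,q)$,
\[
\sum_{\mu\in\mcC(s,p)}\EMD_C(\mu,\nu)=\sum_{A\subseteq[p]}\ \sum_{\eta\in\mcC(|A|,q)}\EMD_C(\one_A,\eta)\prod_{j}\binom{\nu_j}{\eta_j}.
\]
\end{prop}

\begin{proof}
Apply \eqref{eq:inv} to $f=y^\nu\prod_i(1-ux_i)^{-1}$. The substitution turns $f$ into $\prod_j(y_j+u)^{\nu_j}\prod_i(1+ux_i)$. Compare the coefficients of $u^s$.
\end{proof}

Although the EMD is only piecewise linear, the left side is thus a polynomial in $\nu$ of degree at most $p$. Let $s\to\infty$ with $\nu/s$ tending to a probability vector $\sigma$, and compare the terms of order $s^p$. We find that the expected cost of matching the $p$ rows to $p$ independent samples from $\sigma$ is $p$ times the expected value of $\EMD_C(w,\sigma)$, where $w$ is a uniformly random probability vector. This is the identity of Xu \cite[Theorem 2]{Xu} in the case of a finitely supported source.

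\end{document}
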